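# Sharp Minimax Bounds for Zeroth-Order Budget Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function is to be minimized from intervals containing its values, where a budget $b$ invested in a point buys an interval of length $c/b^\alpha$. In dimension one, Bachoc, Cesari, Colomboni and Paudice proved that a total budget $B$ yields error $c_1c/B^\alpha$, plus a term exponentially small in $B/\max_tb_t$. We extend this theorem to every dimension $d$ and show that the best leading constant is
$$c_1=\tfrac{d}{d+1}\big[\Theta_d(\alpha+\alpha^{-1/2})\big]^\alpha,$$
uniformly in $\alpha>0$. For $d=1$, this closes a gap in the required budget that was exponential in $1/\alpha$. We also give upper and lower bounds of the same form, with the sharp factor $d/(d+1)$, for every individual budget sequence and every monotone law relating budget to accuracy.

## 1 Introduction

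How well can a convex function be minimized when its values must be bought, and more precise values cost more?

Bachoc et al. (2022a) formalized this question as *zeroth-order budget convex optimization*. Budgets $b_1,b_2,\dots$ arrive one at a time, and each is invested in a single point. A point that has received a total of $b$ is evaluated within an interval of length $c/b^\alpha$. Write $B=\sum_{t\le T}b_t$ and $b_{\max}=\max_{t\le T}b_t$. On an interval $I$, their Dyadic Search has error at most
$$12\Big(\frac{48}{2^{1/\alpha}-1}\Big)^{\alpha}\frac{c}{B^\alpha}+\frac98L|I|\exp\Big(-\frac{\ln2}{48}\frac{B}{b_{\max}}\Big),\tag{1}$$
where $L$ is a local Lipschitz constant. The proof of their lower bound gives $c/(2B^\alpha)$ for the first term.

Three questions remain. First, the budgets that these two bounds show to be sufficient and necessary for a given error differ by a factor of order $(1+\alpha)12^{1/\alpha}$. Second, the lower bound concerns equal budgets, and (1) can be loose for other sequences: when $b_t=2^t$, its exponential factor does not decay. Third, the result is univariate. Our contributions are the following.

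- We design an any-time algorithm, Helly Search, for arbitrary convex functions in any dimension. It satisfies a bound of the form (1) with leading constant $\frac d{d+1}[C(\alpha+\alpha^{-1/2})]^\alpha$, where $C$ depends only on $d$ (Theorem 1).
- We prove that this constant is optimal up to the value of $C$ (Theorem 4). The budget needed for a small error $\varepsilon$ is therefore
$$\Theta_d\Big((\alpha+\alpha^{-1/2})\big(\tfrac{d}{d+1}\cdot\tfrac c\varepsilon\big)^{1/\alpha}\Big).$$
- We replace $B$ and $b_{\max}$ by a quantity that depends on the whole budget sequence. It bounds the minimax error from above and below, for every sequence and every accuracy law (Theorems 2 and 3).
- The main tool is a rigidity result. Near the minimum, $O_d(\eta^{-1/2})$ intervals of length $w$ suffice to find a point with error $(1+\eta)\frac d{d+1}w$. A uniform grid would use $\eta^{-d}$ intervals.

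**Related Work.** The closest work is Bachoc et al. (2022a), from which we take the model and the idea of keeping an active region over epochs whose costs add up geometrically. Bachoc et al. (2022b) study the regret of Dyadic Search. Bachoc et al. (2024) develop the univariate theory further and approach higher dimensions through coordinate descent.

For independent stochastic noise, Carpentier et al. (2026) obtain the rate $T^{-1/2}$ in dimension one by repeatedly shrinking the range of the function. Agarwal et al. (2013), Fokkema et al. (2024) and Carpentier (2025) obtain this rate in higher dimensions, up to logarithms and powers of $d$. Shrinking and rescaling an active body, as we do, is standard in this literature and goes back to Nemirovski and Yudin (1983). The nested construction in Theorem 3 adapts their resisting oracle.

Adversarial errors of a fixed size are studied by Belloni et al. (2015), Singer and Vondrák (2015), and Risteski and Li (2016). They ask how much error is tolerable with polynomially many queries in $d$, whereas we fix $d$ and seek the exact factor between evaluation error and optimization error. Oracles with a price for accuracy also appear in Suvorikova et al. (2026) and, for gradients, in Paing and Jacot (2026). Our use of Helly's theorem is modeled on the classical proof that centerpoints exist.

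**Outline of the paper.** Section 2 fixes the model and Section 3 describes the algorithm. Sections 4 and 5 contain the upper and lower bounds, and Section 6 lists what remains open. Appendix A proves the upper bounds in full.

## 2 Setting

Let $I\subset\mathbb R^d$ be bounded and convex, with nonempty interior. Let $f\colon I\to\mathbb R$ be convex, and put $f^\star=\inf f$.

> **Optimization Protocol.** In each round $t=1,2,\dots$:
> 1. a budget $b_t>0$ is revealed;
> 2. the optimizer invests it in a point $X_t\in I$;
> 3. the environment returns an interval $J_t\ni f(X_t)$;
> 4. the optimizer recommends $R_t\in I$.

The *error* at time $T$ is $f(R_T)-f^\star$. The answers are adversarial, subject to one restriction.

**Assumption 1.** There is a nonincreasing *profile* $\varphi\colon(0,\infty)\to[0,\infty)$ such that $|J_t|\le\varphi\big(\sum_{s\le t}b_s\mathbb I\{X_s=X_t\}\big)$ for all $t$.

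We set $\varphi(0)=\infty$. The original model is $\varphi(b)=c/b^\alpha$. Throughout,
$$\theta=\frac d{d+1},\qquad D=2d^{3/2},\qquad Q=[-1,1]^d,$$
and $\|\cdot\|$ is the sup norm. The letters $C,\kappa$ denote positive constants that depend **only on $d$** and may change from line to line. The same applies to the constants in $O(\cdot)$ in Appendix A.

By John's theorem, every convex body lies between an ellipsoid and its concentric dilate by $d$. For each convex body $H$ we can thus fix affine coordinates in which $2Q\subset H\subset DQ$. In these coordinates, $0$ is the *center* of $H$, $Q$ is its *core*, and the points of $\{-1,0,1\}^d$ are its *probes*. The *spread* $\Delta(H)$ is the difference between the largest and smallest values of $f$ on the probes.

Write $\Delta_f=\Delta(\bar I)$. It is finite for every convex $f$. For $d=1$, the core is the middle half of $I$, and $\Delta_f\le L|I|/2$ if $f$ is $L$-Lipschitz there.

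Given $b_1,\dots,b_T$ and $\varphi$, let $E_T(\Delta)$ be the minimax error over convex functions with $\Delta_f\le\Delta$. The minimum is over deterministic algorithms, which may know $\Delta$, $\varphi$ and all budgets in advance. For $\rho\in(0,1)$, define
$$U_\rho(\Delta)=\min\ \max\Big\{\rho^k\Delta,\ \max_{1\le j\le k}\rho^{k-j}\varphi(S_j)\Big\}.\tag{2}$$
Here the minimum is over $k\ge0$ and over partitions of the $T$ rounds into $k$ consecutive blocks, and $S_j$ is the total budget of block $j$. The choice $k=0$ has value $\Delta$.

## 3 Helly Search

The algorithm keeps an *active body* $H\subset\bar I$ and a number $\Omega$ such that
$$\inf_{\operatorname{int}H}f=f^\star,\qquad\Delta(H)\le\Omega.\tag{3}$$
It works in the coordinates of $H$. Let $\mathcal F$ be the set of convex $g\colon\operatorname{int}H\to\mathbb R$ that have spread at most $\Omega$ and agree with all intervals received so far at points of $\operatorname{int}H$. This set contains $f$. We write $g^\star=\inf g$.

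To *evaluate $x$ to width $w$* means to query $x$ until an interval of length at most $w$ is returned. Put
$$h_0=\frac1{32D^2(D+1)},\qquad A=\frac{2(D+1)}{h_0}.$$
The algorithm uses two routines.

The routine **shrink** evaluates all points of $h_0\mathbb Z^d\cap\operatorname{int}H$ to width $h_0\Omega$. It returns the closed convex hull of
$$\{x\in\operatorname{int}H:\ g(x)\le g^\star+\Omega/8\text{ for some }g\in\mathcal F\}.$$

The routine **refine**$(w)$ looks for a point that is good for all of $\mathcal F$. An *obstruction* is a tuple $(g_i,x_i)_{i=0}^d$ of elements of $\mathcal F\times\operatorname{int}H$ such that
$$\max_i\big(g_i(z)-g_i(x_i)\big)\ge\theta w\qquad\text{for all }z\in\operatorname{int}H.$$
Let $\pi_h(x)$ be the coordinatewise rounding of $(1-h)x$ to $h\mathbb Z^d$. The routine runs stages $h=\frac12,\frac14,\dots$, ending with the first for which $Ah\le\eta\theta$. In stage $h$, it evaluates to width $w$ every point $\pi_h(x_i)$ that arises from an obstruction present at the start of the stage. It then returns a point $r$ with
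$$g(r)\le g^\star+(1+\eta)\theta w\qquad\text{for all }g\in\mathcal F.$$
Lemma 2 shows that such a point exists.

> **Algorithm (Helly Search).**
> **Input:** $I$, a tolerance $\eta\in(0,1]$, and optionally a positive bound $\Delta\ge\Delta_f$.
> **Initialization:** $H=\bar I$, $w_0=\infty$, $B_0=0$; $\Omega=\Delta$ if a bound is given, and $\Omega=\infty$ otherwise.
>
> For epochs $\tau=1,2,\dots$:
> 1. (Skipped if a bound is given.) Query each probe of $H$ in turn, at least once, until it has received at least $B_{\tau-1}/(2\cdot3^d)$ in this step and its latest interval has length at most $w_{\tau-1}$. Replace $\Omega$ by the length of the convex hull of these $3^d$ intervals, if that is smaller.
> 2. Set $w_\tau=\min\{w_{\tau-1}/(1+\eta),\,2D\Omega\}$. If $w_\tau=2D\Omega$, make the center of $H$ the *candidate*. If $\Omega=0$, keep this candidate forever.
> 3. Make the output of refine$(w_\tau)$ the candidate.
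> 4. If $w_\tau\le h_0\Omega$, replace $H$ by the output of shrink and halve $\Omega$.
> 5. Let $B_\tau$ be the budget spent in this epoch.

Instructions that need no query are executed at once. The recommendation $R_t$ is the current candidate, with one exception. If no bound is given and $\eta^{3/2}\sum_{s\le t}b_s/\max_{s\le t}b_s<\Gamma_0$, the algorithm recommends the center of $\bar I$. Here $\Gamma_0$ is a sufficiently large constant depending only on $d$.

The algorithm uses neither the horizon, nor future budgets, nor the profile.

## 4 Upper bound

**Theorem 1.** *Let $\varphi(b)=c/b^\alpha$ with $c\ge0$ and $\alpha>0$. Run Helly Search with tolerance $\eta$ and no bound on the spread. For every $T$, every budget sequence and every convex $f$,*
$$f(R_T)-f^\star\le\max\Big\{c_1\frac c{B^\alpha},\ C\Delta_f\exp\Big(-\kappa\eta^{3/2}\frac B{b_{\max}}\Big)\Big\},$$
*where*
$$c_1=(1+\eta)^2\,\theta\,\Big[\frac C{\sqrt\eta}\Big(1+\frac\alpha\eta\Big)\Big]^\alpha.$$
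*In particular, $\eta=\min\{\alpha,1\}$ gives $c_1\le\theta\,[C(\alpha+\alpha^{-1/2})]^\alpha$.*

With $\eta=1$, the algorithm is parameter-free and extends the form of (1) to all dimensions. The optimal constant requires knowing $\min\{\alpha,1\}$ up to a constant factor. For $d=1$ and $\alpha\to0$, it tends to $1/2$, while the constant in (1) tends to $6$.

The local character of (1) is also kept. For $d=1$, the proof shows that $\Delta_f$ may be replaced by $L|I|$, where $L$ is the Lipschitz constant on the middle half of an active interval of length at most $C|I|\exp(-\kappa\eta^{3/2}B/b_{\max})$.

**Theorem 2.** *For each $\eta\in(0,1]$ there is $\rho\le\exp(-\kappa\eta^{3/2})$ with the following property. Run Helly Search with tolerance $\eta$ and a bound $\Delta\ge\Delta_f$. For every profile, every $T$ and every budget sequence,*
$$f(R_T)-f^\star\le(1+\eta)^3\,\theta\,U_\rho(2D\Delta).$$

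For instance, take $b_t=2^t$ and $\varphi(b)=c/b^\alpha$. Blocks of one round show that the error decays exponentially in $T$, although $B/b_{\max}<2$.

*Proof sketch.* There are three steps, carried out in Appendix A.

1. A bounded number of evaluations lets shrink reduce the spread by a constant factor.
2. Consider $d+1$ functions in $\mathcal F$ whose minimizers have been evaluated to width $w$. Some point has error at most $\theta w$ for all of them, and Helly's theorem extends this to the whole of $\mathcal F$. Near-equality forces the minimizers to be the vertices of an almost unique simplex. At mesh $h$, each vertex can move by $O(\sqrt h)$ along one line and by only $O(h)$ across it. Stage $h$ of refine therefore has $O(h^{-1/2})$ points.
3. Each epoch thus gains a factor $1+\eta$ with $O(\eta^{-1/2})$ evaluations. Adding up their costs gives both theorems.

## 5 Lower bound

We show that the quantity (2), the factor $\theta$ and the dependence on $\alpha$ are all necessary. In both proofs, $f$ is chosen at the end and agrees with every answer. Against a deterministic algorithm, this is equivalent to fixing $f$ in advance.

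We use the coordinates of $\bar I$. Fix a nondegenerate simplex with vertices $v_0,\dots,v_d\in Q$ summing to zero. Let $\xi_j$ be the linear form with $\xi_j(v_j)=-d$ and $\xi_j(v_i)=1$ for $i\ne j$. Then $\sum_j\xi_j=0$, so at every point some $\xi_j$ is nonnegative. The function $G=\max_j\xi_j$ is the gauge of the simplex.

**Theorem 3.** *There is $\rho_0\in(0,1)$, depending only on $d$, such that for every profile, every budget sequence and every $\Delta>0$,*
$$E_T(\Delta)\ge\theta\,U_{\rho_0}(\kappa\Delta).$$

*Proof.* A *notch of height $h$* is a convex function $g$ on $\mathbb R^d$, together with a set $Z=\{x:G(x-z)<r\}\subset Q$ on which $g(x)=g(z)+hG(x-z)/r$. We describe two operations, in the normalization $z=0$, $g(z)=0$, $r=h=1$. By convexity, $g\ge G$ everywhere.

*Splitting.* Fix $e\neq0$ with $G(\pm e)\le1/8$, and $\sigma\in(0,1/4]$ such that the sets $Z_\pm=\{x:G(x\mp e)<\sigma\}$ are disjoint. Let
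$$g_\pm(x)=\max\{g(x),\ \tfrac38+\tfrac12G(x\mp e)\}.$$
By subadditivity of $G$, the function $g_\pm$ equals $g$ outside $Z$ and takes values in $[0,1]$ on $Z$. On $Z_\pm$ we have $G\le3/8$, so the second term is the larger. Hence each *child* $(g_\pm,Z_\pm)$ is a notch of height $1/\Lambda$, where $\Lambda=2/\sigma$.

*Finishing.* Let
$$\tilde g=\max\{g,\ \tfrac14+\tfrac12G\},\qquad f_j=\max\{\tilde g,\ \tfrac12+\tfrac12\xi_j\}.$$
Each $f_j$ equals $g$ outside $Z$, takes values in $[0,1]$ on $Z$, and satisfies $\tilde g\le f_j\le\tilde g+\frac14$. At $v_j/(2d+2)$ its value is $\frac12-\frac\theta4$. Where $\xi_j\ge0$, its value is at least $\frac12$. So every recommendation has error at least $\theta/4$ for some $f_j$.

*The environment.* Put $C_0=\max_QG$, $\kappa=1/(4C_0\Lambda^2)$ and $\rho_0=1/(4\Lambda^3)$. Let $w=U_{\rho_0}(\kappa\Delta)\le\kappa\Delta$, which we may assume positive. Let $k\ge1$ be the largest integer with $w\Lambda^{3k-3}\le\kappa\Delta$. Then $\rho_0^k\kappa\Delta<w$.

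There are stages $i=1,\dots,3k$. Stage $i$ has a notch of height $h_i=4w\Lambda^{3k-i}$, starting from $g=h_1G$ and $Z=\{G<1\}$. All resulting functions lie between $0$ and $C_0h_1\le\Delta$ on $Q$. Set $\omega_i=h_i$ for $i<3k$, and $\omega_{3k}=w$. The *mass* of a set is the total budget invested in its points so far, including the current round.

Suppose that a query in stage $i$ brings the mass of $Z$ to a value $M_i$ with $\varphi(M_i)<\omega_i$. This ends the stage. If $i=3k$, the environment *fails*. Otherwise it moves to the child of smaller mass $M_i'$, so that $M_i'\le M_i/2$. One child avoids the current query, so $M_i'$ is also at most the mass of $Z$ before this round. By induction, $\varphi(M_i')\ge\omega_i\ge\omega_{i+1}$.

The environment then answers according to its current notch. Outside $Z$ it returns the exact value of $g$. Inside $Z$ it returns $[g(z),g(z)+h_i]$ in a stage $i<3k$, and $[\tilde g(X_t),\tilde g(X_t)+w]$ in the last stage. These answers satisfy Assumption 1 and remain valid after later operations. If the environment has not failed by time $T$, it splits down to the last stage and finishes, forcing error $\theta w$.

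*Failure is impossible.* Suppose that all $3k$ stages end. Cut the rounds into blocks at the ends of stages $3,6,\dots,3k$, and put $M_0'=0$. For $l>i\ge1$ we have $\varphi(M_l)<\omega_l\le\varphi(M_i')$, and hence $M_l>M_i'$. This also holds for $i=0$. By conservation of mass, the budget of block $j$ is
$$S_j=M_{3j}-M_{3j-3}'+(M_{3j-2}-M_{3j-2}')+(M_{3j-1}-M_{3j-1}')\ge M_{3j},$$
because each bracket is at least $M'_{3j-3}/2$. Thus $\rho_0^{k-j}\varphi(S_j)<\rho_0^{k-j}\omega_{3j}\le w$ for all $j$. Adding the remaining rounds to the last block gives $U_{\rho_0}(\kappa\Delta)<w$, a contradiction. ∎

Theorems 2 and 3 together give
$$\theta\,U_{\rho_0}(\kappa\Delta)\le E_T(\Delta)\le(1+\eta)^3\,\theta\,U_\rho(2D\Delta).$$
This can determine the error exactly. Take unit budgets and $\varphi(b)=1/\ln(1+b)$. About $\frac12\log_2T$ blocks of doubling sizes show that $U_\rho(\Delta)=(1+o(1))/\ln T$ for all fixed $\rho$ and $\Delta$. Hence $E_T(\Delta)=(\theta+o(1))/\ln T$.

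**Theorem 4.** *Let $\varphi(b)=c/b^\alpha$ with $c,\alpha>0$, and let $b_t=1$ for all $t$. For every $\Delta>0$,*
$$\liminf_{T\to\infty}\frac{T^\alpha E_T(\Delta)}c\ge\theta\,\big[\kappa(\alpha+\alpha^{-1/2})\big]^\alpha.$$

*Proof.* Assume first that $\alpha>1/2$, so that $\alpha+\alpha^{-1/2}\le4\alpha$. Let $U=U_{\rho_0}(\kappa\Delta)$, attained with $k$ blocks. Along any subsequence on which $T^\alpha U$ is bounded, we have $U\to0$ and hence $k\to\infty$. Summing the inequalities $S_j\ge(c\rho_0^{k-j}/U)^{1/\alpha}$ gives
$$\frac{T^\alpha U}c\ge\Big(\sum_{i<k}\rho_0^{i/\alpha}\Big)^\alpha\longrightarrow(1-\rho_0^{1/\alpha})^{-\alpha}\ge\Big(\frac\alpha{\ln(1/\rho_0)}\Big)^\alpha.$$
Theorem 3 concludes this case.

Assume now that $\alpha\le1/2$. Let $W=c\,(C_1\sqrt\alpha\,T)^{-\alpha}$, with $C_1$ to be chosen, and let $u=WG^2$. When the queried point $x$ has received a total of $b$, the environment answers $[u(x)-\varphi(b),\,u(x)]$. At the end, let $\beta_x$ be the total budget of $x$, and choose $j$ with $\xi_j(R_T)\ge0$.

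For $\delta\in[0,\sqrt\alpha]$, put
$$s=\frac\delta2+\sqrt{\frac{\delta^2}4+\frac{1-\delta^2}{2d+2}},\qquad a=s-\delta,\qquad y=sv_j.$$
Then $a,s>0$ and $(2d+2)as=1-\delta^2$, that is, $s^2+2das+a^2=1$. In particular, $y\in Q$. As $\delta$ varies, $s$ covers an interval of length at least $\sqrt\alpha/2$.

Lower the value of $u$ at $y$ by $W$ and take the convex envelope:
$$f(x)=\inf\big\{(1-t)(u(y)-W)+tu(z):\ x=(1-t)y+tz,\ z\in\bar I,\ t\in[0,1]\big\}.$$
Every such representation has $t\ge\|x-y\|/(2D)$. By convexity of $u$,
$$u(x)-W\Big(1-\frac{\|x-y\|}{2D}\Big)\le f(x)\le u(x).$$
So $f$ agrees with all answers unless some queried $x$ satisfies $\|x-y\|<2D(1-\varphi(\beta_x)/W)$. Since $1-v^{-\alpha}\le\alpha\ln v\le\alpha v$ for $v>0$,
$$\sum_x\Big(1-\frac{\varphi(\beta_x)}W\Big)_+\le\sum_x\frac{\alpha\beta_x}{C_1\sqrt\alpha\,T}=\frac{\sqrt\alpha}{C_1}.$$
The excluded values of $s$ thus have measure at most $C\sqrt\alpha/C_1$. For $C_1$ large, depending only on $d$, some $s$ is not excluded. Fix it.

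The affine function $\ell=W(2a\xi_j-a^2)$ satisfies $\ell\le u$ and $\ell(y)=u(y)-W$. Hence $\ell\le f$, with equality at $y$. Therefore
$$f(R_T)-f^\star\ge\ell(R_T)-\ell(y)\ge2dasW=\theta(1-\delta^2)W\ge\theta\,4^{-\alpha}W,$$
where we used $1-\alpha\ge4^{-\alpha}$. Finally, $\Delta_f\le CW\le\Delta$ for large $T$, and $\alpha+\alpha^{-1/2}\le2\alpha^{-1/2}$. ∎

The power $\eta^{3/2}$ in Theorem 2 is also optimal. For unit budgets and any $\rho$, blocks of $\lceil(c\rho^{k-j}/W)^{1/\alpha}\rceil$ rounds, with $k$ logarithmic in $1/W$, show that
$$\limsup_T T^\alpha U_\rho/c\le\big(1+\alpha/\ln(1/\rho)\big)^\alpha.$$
Take $\alpha=\eta$ and compare with Theorem 4. For small $\eta$, any $\rho$ for which the bound of Theorem 2 holds must satisfy $\ln(1/\rho)\le C\eta^{3/2}$.

## 6 Conclusions

In every fixed dimension, we determined the budget needed for a small error up to a factor independent of $\alpha$. We also bounded the minimax error from both sides for each budget sequence and each profile.

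Several points remain open. The constants $C$ and $1/\kappa$ are not optimized and grow rapidly with $d$. For $d=1$ and a given moderate $\alpha$, we do not claim smaller numerical constants than those in (1). Helly Search is analyzed for its use of budget, and we make no claim about its running time. Finally, Theorem 2 needs a bound on the spread, and its base $\rho$ differs from the base $\rho_0$ of Theorem 3.

## A Full proof of Theorems 1 and 2

We use two classical results.

- *Helly's theorem.* A family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do.
- *Separation* (Fan et al., 1957). If the maximum of finitely many real convex functions is at least $a$ throughout a convex set, then so is some convex combination of them.

Let $g\in\mathcal F$. On $Q$ we have $g\le g(0)+\Omega$, so convexity gives $g(x)\ge g(0)-\Omega\|x\|$ on $\operatorname{int}H$. Consequently,
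$$g(0)\le g^\star+D\Omega,\qquad g\le g^\star+(D+1)\Omega\ \text{ on }Q.\tag{4}$$
For $x\in\operatorname{int}H$, $q\in Q$ and $t\in[0,1]$, it follows that
$$g((1-t)x+tq)\le g(x)+t(D+1)\Omega.\tag{5}$$

**Lemma 1.** *Assume (3), with $\Omega>0$. The output $H'$ of shrink is a convex body with $\inf_{\operatorname{int}H'}f=f^\star$ and $\Delta(H')\le\Omega/6$. Moreover, $f\le f^\star+\Omega/6$ on $(1-h_0)H'$.*

*Proof.* For $x\in\operatorname{int}H$, the point $(1-h_0)x$ is a convex combination of grid points of the form $(1-h_0)x+h_0q$ with $q\in Q$. All of these were evaluated. By (5), any $g,g'\in\mathcal F$ satisfy
$$g'((1-h_0)x)\le g(x)+h_0(D+2)\Omega\le g(x)+\Omega/96.$$
In particular, $g^\star\le f^\star+\Omega/96$ for all $g\in\mathcal F$. Taking $g'=f$, and using convexity and continuity, we get $f\le f^\star+\Omega/8+\Omega/48\le f^\star+\Omega/6$ on $(1-h_0)H'$.

The set $H'$ contains the open set $\{x\in\operatorname{int}H:f(x)<f^\star+\Omega/8\}$, which proves the claim about the infimum. Apply (5) at a point with $f(x)\le f^\star+\Omega/16$. It shows that $H'$ contains a translate of $tQ$, where $t=1/(16(D+1))=2h_0D^2$. The sup norm $\|\cdot\|'$ in the coordinates of $H'$ therefore satisfies $\|v\|'\le(D/t)\|v\|$ for every vector $v$.

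Let $q$ be in the core of $H'$. The vector $q/(1-h_0)-q$ has norm at most $2h_0D$, so its $\|\cdot\|'$-norm is at most $1$. Hence $q/(1-h_0)\in H'$. The core of $H'$ thus lies in $(1-h_0)H'$, and $\Delta(H')\le\Omega/6$. ∎

**Lemma 2.** *Assume (3), $w>0$ and $h_0\Omega\le2w$. After stage $h$ of refine$(w)$:*

*(a) some $r\in\operatorname{int}H$ satisfies $g(r)\le g^\star+(\theta+Ah)w$ for all $g\in\mathcal F$;*

*(b) the remaining obstructions give rise to at most $Ch^{-1/2}$ points $\pi_h(x_i)$.*

*In particular, refine is well defined and makes at most $C\eta^{-1/2}$ evaluations.*

*Proof.* Rescale values so that $w=1$, and put $\gamma=1/(d+1)$. By (5), $g(\pi_h(x))\le g(x)+Ah$ for $g\in\mathcal F$. The set $\pi_h(\operatorname{int}H)$ is a finite subset of $\operatorname{int}H$.

Consider a remaining obstruction, and let $y_i=\pi_h(x_i)$ and $m_i=g_i(y_i)$. The set $\mathcal F$ only decreases, so this obstruction was present at the start of the stage and every $y_j$ was evaluated. Thus
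$$g(y_j)\le m_j+1\qquad\text{for all }g\in\mathcal F.\tag{6}$$
For a probability vector $\mu$, put $z=\sum_j\mu_jy_j$ and
$$s_{ij}=m_j+1-g_i(y_j)\ge0,\qquad t_i=\sum_j\mu_jg_i(y_j)-g_i(z)\ge0.$$
Expanding, and using $1-\sum_i\mu_i^2=\theta-\sum_i(\mu_i-\gamma)^2$, we obtain
$$\sum_i\mu_i(g_i(z)-m_i)=\theta-\sum_i(\mu_i-\gamma)^2-\sum_{i\ne j}\mu_i\mu_js_{ij}-\sum_i\mu_it_i.\tag{7}$$

*Part (a).* For $g\in\mathcal F$ and $x\in\operatorname{int}H$, consider the compact convex set
$$\{z\in\operatorname{conv}\pi_h(\operatorname{int}H):\ g(z)\le g(x)+\theta+Ah\}.$$
Take $d+1$ such sets, indexed by pairs $(g_i,x_i)$. If the pairs do not form an obstruction, some $z$ has $g_i(z)<g_i(x_i)+\theta$ for all $i$, and $\pi_h(z)$ is a common point.

If they form an obstruction, then by (7) no convex combination of the functions $g_i-m_i$ exceeds $\theta$ throughout $\operatorname{conv}\{y_j\}$. By compactness and separation, some point of this hull has $g_i\le m_i+\theta\le g_i(x_i)+\theta+Ah$ for all $i$.

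Helly's theorem now gives a point $r$ common to all the sets. This proves (a).

*Part (b): the shape of one obstruction.* The grid has $O(h^{-d})$ points in $H$, so we may assume that $h$ is below a small constant. An obstruction has $\max_i(g_i-m_i)\ge\theta-Ah$ on $\operatorname{int}H$. By separation, there is a probability vector $\mu$ with
$$\sum_i\mu_i(g_i-m_i)\ge\theta-Ah\quad\text{on }\operatorname{int}H.\tag{8}$$
Comparing with (7) gives $\mu_i=\gamma+O(\sqrt h)$. It then gives $t_i=O(h)$, and $s_{ij}=O(h)$ for $i\ne j$.

Let $\bar m=\sum_j\mu_jm_j$. Evaluating (8) at $y_j$ and using (6) yields $m_j-\bar m\ge\mu_j-\gamma-Ah\ge-O(\sqrt h)$. These differences have $\mu$-average zero, so $m_j=\bar m+O(\sqrt h)$.

Let $\ell_i\le g_i$ be an affine function touching $g_i$ at $z$. The nonnegative numbers $(g_i-\ell_i)(y_j)$ have $\mu$-average $t_i$, so each is $O(h)$. Hence
$$\ell_i(y_j)=m_j+1-\delta_{ij}+O(h)=\bar m+1-\delta_{ij}+O(\sqrt h).\tag{9}$$
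By (6), (9) and convexity,
$$g\le\ell_i+O(h)\quad\text{on }F_i=\operatorname{conv}\{y_j:j\ne i\},\quad\text{for all }g\in\mathcal F.\tag{10}$$

The matrix $(1-\delta_{ij})$ is invertible, so the same holds for $(\ell_i(y_j)-\bar m)$. The points $y_j$ are therefore affinely independent. Let $S$ be their simplex, let $\lambda_i$ be its barycentric coordinates, and put $\nu_i=\lambda_i-\gamma$. By (9), for every $x$,
$$\ell_i(x)=\bar m+\theta-\nu_i(x)+O\big(\sqrt h\,(1+\|\nu(x)\|)\big).$$
Since $\sum_i\nu_i=0$, we have $\max_i(-\nu_i)\ge\|\nu\|/d$. For small $h$ this gives
$$\|\nu(x)\|\le C\big(\max_i\ell_i(x)-\bar m-\theta\big)_++C\sqrt h.$$
On $Q$, (4) gives $\ell_i\le m_i+A$. So the affine map $\lambda$ is $O(1)$ on $Q$, and hence on $H$. At $r$, part (a) gives $\ell_i(r)\le m_i+\theta+Ah$. We conclude that
$$\ell_i=\bar m+1-\lambda_i+O(\sqrt h)\ \text{ on }H,\qquad\lambda_i(r)=\gamma+O(\sqrt h).\tag{11}$$

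*Part (b): comparing two obstructions.* Mark the objects of a second obstruction with primes. By (11), $r$ is interior to both $S$ and $S'$. Let a ray from $r$ leave $S$ at $r+sv\in F_i$ and leave $S'$ at $r+tv\in F_k'$. By symmetry, assume $s\le t$.

Let $a$ and $a'$ be the slopes of $\ell_i$ and $\ell_k'$ in the direction $v$. By (11), both $as$ and $a't$ equal $\gamma+O(\sqrt h)$. By (10), $\ell_k'\le\ell_i+O(h)$ at the first point, and $\ell_i\le\ell_k'+O(h)$ at the second. Put $\delta=1-s/t$, so that $at\ge as(1+\delta)$. Then
$$O(h)\ge(a-a')(t-s)=(at-a't)\delta\ge\big(\gamma\delta-O(\sqrt h)\big)\delta.$$
Thus $\delta=O(\sqrt h)$. Each simplex therefore lies in the dilate of the other about $r$ by $1+O(\sqrt h)$. In particular, all $\lambda_i(y_j')$ and $\lambda_j'(y_i)$ are at least $-O(\sqrt h)$.

For each $j$, the identity $1=\sum_i\lambda_i(y_j')\lambda_j'(y_i)$ shows that $\lambda_j'(y_i)\ge1-O(\sqrt h)$ for some $i$. Different $j$ give different $i$. After relabeling, $\lambda_k'(y_j)=\delta_{jk}+O(\sqrt h)$. It follows that
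$$y_j'=y_j+O(\sqrt h),\qquad\lambda_k'=\lambda_k+O(\sqrt h)\ \text{ on }H.\tag{12}$$

Now fix $j$ and take $i,k\ne j$. Apply (10) at $y_j\in F_i$ and at $y_j'\in F_k'$, and add the two inequalities:
$$(\nabla\ell_i-\nabla\ell_k')\cdot(y_j'-y_j)\le O(h).$$
By (11) and (12), $\nabla\ell_i-\nabla\ell_k'=\nabla\lambda_k-\nabla\lambda_i+O(\sqrt h)$. Since $y_j'-y_j=O(\sqrt h)$, we obtain $\lambda_k(y_j')-\lambda_i(y_j')\le O(h)$. The numbers $\lambda_i(y_j')$ with $i\ne j$ are thus $O(\sqrt h)$ and agree to within $O(h)$. In other words,
$$y_j'=y_j+\zeta\sum_{i\ne j}(y_i-y_j)+O(h)\qquad\text{for some }\zeta=O(\sqrt h).$$
Keep the first obstruction fixed. The points of every other obstruction lie within $O(h)$ of $d+1$ fixed segments of length $O(\sqrt h)$. This region contains $O(h^{-1/2})$ points of $h\mathbb Z^d$, which proves (b).

Finally, $\|\pi_{h/2}(x)-\pi_h(x)\|\le(D+1)h$. By (b), stage $h/2$ therefore has $O(h^{-1/2})$ points. The first stage has $O(1)$ points, and the last has $h\ge\kappa\eta$. Summing over the stages gives $O(\eta^{-1/2})$. ∎

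**Invariants.** By Lemma 1, (3) holds throughout the run. If $\Omega=0$, the candidate is optimal by (4), so we disregard this case.

We claim that $h_0\Omega\le2w_\tau$ at Step 3. This is clear when $w_\tau=2D\Omega$, which covers $\tau=1$. If it holds in epoch $\tau$, then $h_0\Omega\le w_\tau$ after Step 4, and so it holds in epoch $\tau+1$.

Lemma 2 therefore applies. An epoch handles at most $N=\lceil C\eta^{-1/2}\rceil$ points, counted with repetition. Once Step 2 of epoch $\tau$ has been executed,
$$\text{the candidate has error at most }(1+\eta)^2\theta w_\tau.\tag{13}$$
Indeed, a center chosen in Step 2 has error at most $D\Omega=w_\tau/2$. Otherwise, the candidate is the output of refine at width $w_{\tau-1}=(1+\eta)w_\tau$. Later candidates satisfy smaller bounds.

**Proof of Theorem 2.** Step 1 is skipped, so $w_\tau=2D\Delta(1+\eta)^{1-\tau}$. Every evaluation in epoch $\tau$ asks for a width of at least $w_\tau$.

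Put $\rho=(1+\eta)^{-1/N}$. When $p$ evaluations of the current epoch $\tau$ are complete, define the *level* $v=\rho^pw_\tau$. Then $v\le w_\tau\le(1+\eta)v$, and each completed evaluation multiplies the level by at most $\rho$.

Take a partition attaining $U=U_\rho(2D\Delta)$, and let $v_j$ be the level after block $j$. We show by induction that $v_j\le\rho^{j-k}U$. This holds for $j=0$, since $v_0\le2D\Delta$. If an evaluation is completed in block $j$, then $v_j\le\rho v_{j-1}$. Otherwise, the whole block went to one point without reaching the required width, so
$$v_j\le w_\tau<\varphi(S_j)\le\rho^{j-k}U.$$
The final level is thus at most $U$, and (13) concludes the proof. ∎

**Proof of Theorem 1.** Put $\Gamma=\eta^{3/2}B/b_{\max}$. If $\Gamma<\Gamma_0$, the error is at most $D\Delta_f$ by (4), and the claim holds.

Assume $\Gamma\ge\Gamma_0>3^d$. Then Step 1 of the first epoch is complete. Let $n$ be the last epoch whose Step 2 has been executed. Let $B_\tau$ count only budget spent by time $T$, so that $B=\sum_{\tau\le n+1}B_\tau$.

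Write $\psi(w)=(c/w)^{1/\alpha}$. Since $w_\tau\ge(1+\eta)^{n-\tau}w_n$,
$$\sum_{\tau\le n}\psi(w_\tau)\le\frac{\psi(w_n)}{1-(1+\eta)^{-1/\alpha}}\le\Big(1+\frac{2\alpha}\eta\Big)\psi(w_n)=:\Psi.$$
An evaluation to width $w$ costs at most $\psi(w)+b_{\max}$. Including Step 1, and setting $w_{n+1}=w_n$, we get
$$B_\tau\le\tfrac12B_{\tau-1}+N\big(\psi(w_\tau)+b_{\max}\big)\qquad(\tau\le n+1).\tag{14}$$

Let $H_\tau$ be the active body at the start of epoch $\tau$. Call $\tau\le n$ *tight* if $w_\tau\le4D\Delta(H_\tau)$, and let $s$ be the number of tight epochs. For $\tau+1\le n$, Steps 1 and 2 give
$$w_{\tau+1}\le2D\Delta(H_{\tau+1})+4D\,\varphi\big(B_\tau/(2\cdot3^d)\big).$$
If $\tau+1$ is not tight, it follows that $B_\tau\le2\cdot3^d\psi(w_{\tau+1}/(8D))$.

Let $m=\lceil\ln(8D)/\ln(1+\eta)\rceil\le C/\eta$. If moreover $\tau+1+m\le n$, then $B_\tau\le2\cdot3^d\psi(w_{\tau+1+m})$. The epochs meeting both conditions therefore cost at most $2\cdot3^d\Psi$ in total. There are at most $s+m+2$ other epochs, and for them we use (14). This yields
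$$B\le2\cdot3^d\Psi+\tfrac12B+2N\Psi+N(s+m+2)b_{\max}.$$
So at least one of the following two cases occurs.

*Case 1: $B\le CN\Psi$.* Then $w_n\le c\,[C\eta^{-1/2}(1+\alpha/\eta)/B]^\alpha$, and (13) gives the first term of the theorem.

*Case 2: $s+m+2\ge B/(4Nb_{\max})$.* Then $\eta s\ge\kappa\Gamma-C$. The tight epochs with a given active body $H$ have $h_0\Delta(H)/2\le w_\tau\le4D\Delta(H)$, so there are at most $C/\eta$ of them. For $\Gamma_0$ large enough, there is therefore a tight epoch $\tau^*$ preceded by $j\ge\kappa\Gamma$ calls to shrink. By (13), the error is at most $16D\Delta(H_{\tau^*})$.

Whenever shrink is called in an epoch $\tau$, we have $w_{\tau-1}=(1+\eta)w_\tau\le2h_0\Omega$. Step 1 then gives $\Omega\le\Delta(H)+4h_0\Omega$, so $\Omega\le2\Delta(H)$. By Lemma 1, $\Delta(H')\le\Delta(H)/3$. The error is thus at most $16D\,3^{-j}\Delta_f$, which gives the second term.

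For $d=1$, Lemma 1 also shows that $(1-h_0)H'$ cannot contain all three probes of $H$, because $\Omega/6<\Delta(H)$. Hence $|H'|\le\frac34|H|/(1-h_0)\le\frac45|H|$. If $L$ is the Lipschitz constant on the middle half of $H_{\tau^*}$, then $\Delta(H_{\tau^*})\le\frac12L|I|(4/5)^j$. This is the local form stated in Section 4.

Finally, for $\eta=\min\{\alpha,1\}$ we have $(1+\eta)^2\le e^{2\alpha}$ and $\eta^{-1/2}(1+\alpha/\eta)\le2(\alpha+\alpha^{-1/2})$. This gives the stated bound on $c_1$. ∎
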